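# On the Convergence of Successive Projections for Least-Squares Problems with Convex Penalties on the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we extend the convergence theorem of Dennis and Steihaug for the group SOR method to finite-dimensional least-squares problems in which each group of variables carries an arbitrary closed convex penalty or constraint. The groups have full column rank, are visited in a fixed cyclic order, and have fixed relaxation factors in $(0,2)$. We prove that the iterates converge to a solution whenever one exists, and that the sum of all step lengths is at most a constant times the initial distance to the solution set. In the norm defined by the groups, the constant depends only on the number of variables and the relaxation factors. No polyhedrality, error bound, Kurdyka–Łojasiewicz inequality, or boundedness is assumed. We also prove a local version in which the quadratic is replaced by a twice continuously differentiable convex function.

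## 1. Introduction

Our aim is to show that the successive projections method keeps its convergence on rank-deficient problems when convex side conditions are imposed. Dennis and Steihaug (1985), building on Elfving (1980), divide the columns of a matrix into possibly overlapping groups and correct one group of variables at a time. Their Theorem 2.1, which rests on Keller (1965), says that the iterates converge to a least-squares solution even if it is not unique. We add to each group a convex function $h_i$, which may represent a constraint or a penalty.

The difficulty is the convergence of the whole sequence. It is well understood that cluster points are solutions [Tseng (2001)], and there are many estimates for the objective values; see Beck and Tetruashvili (2013), Sun and Hong (2015), and the recent preprint arXiv:2612.49630. When the solution is not unique, such results leave room for the iterates to drift along the solution set.

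Luo and Tseng (1991), (1992) excluded drift for bound constraints, and error bounds extend the conclusion to polyhedral penalties [Tseng and Yun (2009)]. The broadest results we know give convergence and finite length when the iterates are bounded and the objective satisfies a Kurdyka–Łojasiewicz inequality [Attouch, Bolte, and Svaiter (2013); Xu and Yin (2013); Bolte, Sabach, and Teboulle (2014)]. Convex functions need not satisfy this inequality [Bolte, Daniilidis, Ley, and Mazet (2010)]. Nor is the concern idle, since Bolte and Pauwels (2022) found a smooth convex function on which the Gauss-Seidel iterates do not converge.

Convexity alone is known to suffice for two unrelaxed groups, where the method is a proximal gradient iteration [see Chambolle and Pock (2015)], and for randomly selected groups [Combettes and Pesquet (2015)]. We know of no such theorem for three or more groups in cyclic order. Theorem 2.1 below provides one.

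The idea is geometric. Each sweep confines all later iterates to a half-space whose normal is the step multiplied by a fixed matrix $N$. If $N$ were symmetric, the distance to each solution would decrease in the norm of $N$, and we would be in the setting of the length bounds for steepest descent and self-contracted curves. These are due to Manselli and Pucci (1991) and Daniilidis, David, Durand-Cartagena, and Lemenant (2015), and were applied to algorithms by Gupta, Balakrishnan, and Ramdas (2021) and Böhm and Daniilidis (2022). Our $N$ is block triangular. We prove that a positive definite symmetric part is enough for a length bound.

The bound does not depend on the conditioning of the problem, and so it adds to the theorem of Dennis and Steihaug even when every $h_i$ is zero. In that case Güntürk and Thao (2023) prove finite length for any order of the projections, but their constant depends on the angles between the subspaces. Two nearly parallel columns show what to expect. As the angle closes, the number of sweeps needed grows without limit, but the steps shrink and the distance travelled stays bounded.

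We should also say what is not claimed. Our constant comes from a compactness argument and is not explicit. The order and the relaxation factors stay fixed. When groups overlap, each penalty acts on that group's own copy of the variables.

Section 2 presents the algorithm and proves the main theorem. Section 3 treats nonquadratic objectives. Section 4 gives an application to Dykstra's algorithm and two examples.

## 2. The Algorithm for the Penalized Linear Problem

Let $A_1,\dots,A_g$ be groups of columns of a real matrix $A$, where $A_i$ is $m$ by $n_i$, and let $b\in\mathbf R^m$. Different groups may share columns. Put $n=n_1+\dots+n_g$ and $x=(x_1,\dots,x_g)\in\mathbf R^n$. The coefficient of a column of $A$ is the sum of its coefficients in the groups containing it, so convergence of $x$ implies convergence of these coefficients.

Let each $h_i:\mathbf R^{n_i}\to(-\infty,+\infty]$ be closed, proper, and convex. We consider

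$$\min_x\ \varphi(x)=f(x)+h(x),\qquad f(x)=\tfrac12\Big\|\sum_{i=1}^gA_ix_i-b\Big\|^2,\qquad h(x)=\sum_{i=1}^gh_i(x_i).\tag{2.1}$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. When each $A_i$ has full column rank, we also use the norm $\|x\|_D=(\sum_i\|A_ix_i\|^2)^{1/2}$. The algorithm is as follows.

> Choose $x^0$ and $0<\omega_i<2$. Compute $r^0=\sum_iA_ix_i^0-b$.
>
> FOR $k=0,1,2,\dots$ DO
>
> &emsp;FOR $i=1,\dots,g$ DO
>
> &emsp;&emsp;Solve for $d_i^k$: $\ \min_s\ \langle r^{k+(i-1)/g},A_is\rangle+\frac1{2\omega_i}\|A_is\|^2+h_i(x_i^k+s)$;
>
> &emsp;&emsp;Set $x_i^{k+1}=x_i^k+d_i^k$ and $r^{k+i/g}=r^{k+(i-1)/g}+A_id_i^k$.

For $\omega_i=1$, the step minimizes $\varphi$ over group $i$. For $h_i=0$, it is $d_i^k=-\omega_i(A_i^TA_i)^{-1}A_i^Tr^{k+(i-1)/g}$, the step of Dennis and Steihaug. Since (2.1) always has a solution when $h=0$, their theorem is contained in the following one.

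**Theorem 2.1:** *Let each $A_i$ have full column rank, let each $h_i$ be closed, proper, and convex, and let $0<\omega_i<2$. Let $\{x^k\}$ be generated by the algorithm from any $x^0\in\mathbf R^n$, and let $X^*$ be the solution set of (2.1).*

*(a) If $X^*$ is nonempty, then $\{x^k\}$ converges to a point of $X^*$. With $\delta=\min_{z\in X^*}\|x^0-z\|_D$,*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|_D\le C\delta,\qquad \varphi(x^k)-\min\varphi\le\frac{C\delta^2}{k}\quad(k\ge1),\tag{2.2}$$

*where $C$ depends only on $n$ and $\omega_1,\dots,\omega_g$.*

*(b) If $X^*$ is empty, then $\|x^k\|\to\infty$.*

**Proof:** We first state a lemma on polygonal paths and then show that the iterates satisfy its hypotheses. The lemma is proved afterward.

Fix $\kappa\ge1$. Call a real $n$ by $n$ matrix $B$, not necessarily symmetric, *admissible* if $\|B\|\le\kappa$ and $\langle Bv,v\rangle\ge\|v\|^2$ for all $v$. For $0\le\varepsilon\le1$, a sequence $X=(x^0,\dots,x^p)$ with steps $d^k=x^{k+1}-x^k$ is a *$(B,\varepsilon)$-chain* if

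$$\sum_{j=k}^{l-1}\|d^j\|^2\le\langle Bd^k,x^l-x^k\rangle+\varepsilon\|d^k\|\,\|x^l-x^k\|,\qquad0\le k<l\le p.\tag{2.3}$$

A point $z$ is a *target* of the chain if

$$\|d^k\|^2\le\langle Bd^k,z-x^k\rangle+\varepsilon\|d^k\|\,\|z-x^k\|,\qquad0\le k<p.\tag{2.4}$$

The length of the chain is $\ell(X)=\sum_k\|d^k\|$.

**Lemma 2.2.** *There are $\varepsilon_0\in(0,1]$ and $C_0$, depending only on $n$ and $\kappa$, such that every $(B,\varepsilon_0)$-chain $X$ with $B$ admissible satisfies*

*(i) $\ell(X)\le C_0\operatorname{diam}X$;*

*(ii) $\ell(X)\le C_0\|z-x^0\|$ for every target $z$.*

The substitution $x_i\mapsto(A_i^TA_i)^{1/2}x_i$ preserves the form of the problem and of the algorithm. We may therefore assume that $A_i^TA_i=I$, so that $\|\cdot\|_D=\|\cdot\|$.

Write the Hessian of $f$ as $G=I+E+E^T$, where $E$ is strictly block lower triangular with blocks $A_i^TA_j$. Let $W=\operatorname{diag}(\omega_iI)$ and, as in Keller's splitting, $N=W^{-1}+E$. The optimality conditions of the $g$ subproblems combine into

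$$-\nabla f(x^k)-Nd^k\in\partial h(x^{k+1}).\tag{2.5}$$

With $\sigma=\min_i(1/\omega_i-1/2)>0$, we have

$$\langle(N-\tfrac12G)v,v\rangle=\langle(W^{-1}-\tfrac12I)v,v\rangle\ge\sigma\|v\|^2.\tag{2.6}$$

Now $G$ is positive semidefinite and the blocks of $E$ have norm at most one. Hence $B=N/\sigma$ is admissible for $\kappa=(g+\max_i1/\omega_i)/\sigma$.

For any $z$, (2.5) and the fact that $f$ is a convex quadratic give

$$h(x^{k+1})-h(z)\le\langle\nabla f(x^k)+Nd^k,\ z-x^{k+1}\rangle,$$

$$f(x^{k+1})-f(z)\le\langle\nabla f(x^k),\ x^{k+1}-z\rangle+\tfrac12\langle Gd^k,d^k\rangle.$$

Adding these and using (2.6), we obtain a nonsymmetric form of the usual proximal gradient inequality:

$$\varphi(x^{k+1})-\varphi(z)+\sigma\|d^k\|^2\le\langle Nd^k,z-x^k\rangle.\tag{2.7}$$

For $k\ge1$ the value $\varphi(x^k)$ is finite, and the choice $z=x^k$ gives

$$\varphi(x^k)-\varphi(x^{k+1})\ge\sigma\|d^k\|^2.\tag{2.8}$$

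Next take $z=x^l$ with $l>k\ge0$. By (2.8), $\varphi(x^{k+1})-\varphi(x^l)\ge\sigma\sum_{j=k+1}^{l-1}\|d^j\|^2$, so (2.7) yields (2.3) with $\varepsilon=0$. If $z\in X^*$, then (2.7) yields (2.4) with $\varepsilon=0$. Thus every initial segment of the iteration is a chain, and every solution is a target.

Let $z$ be the solution nearest to $x^0$. Lemma 2.2 gives $\sum_k\|d^k\|\le C_0\delta$. Hence $\{x^k\}$ converges and $\|z-x^k\|\le(1+C_0)\delta$. Summing (2.7),

$$\sum_{k\ge1}\big(\varphi(x^k)-\min\varphi\big)\le\sigma\kappa\,C_0(1+C_0)\delta^2.$$

The terms are nonnegative and nonincreasing, which gives the second bound in (2.2). The limit lies in $X^*$ because $\varphi$ is lower semicontinuous. This proves (a).

For (b), suppose that a subsequence converges to $\bar x$. Then $\lim\varphi(x^k)\ge\varphi(\bar x)>-\infty$, so $d^k\to0$ by (2.8). Passing to the limit in (2.7) along the subsequence gives $\varphi(\bar x)\le\varphi(z)$ for all $z$. Hence $X^*$ is nonempty. ∎

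We turn to the lemma. The tolerance $\varepsilon$, which is needed only in Section 3, resembles the relaxed cone condition of Daniilidis, Deville, and Durand-Cartagena (2019). Part (i) is proved by descent on dimension. An induction on dimension was also used by Stepanov and Teplitskaya (2017) for self-contracted curves in normed spaces.

**Proof of Lemma 2.2:** Conditions (2.3) and (2.4) are preserved by translation and dilation, and consecutive points of a chain form a chain. If one step is zero, then (2.3) makes all later steps zero, so we may assume that no step is zero. Taking $k=0$ and $l=p$ in (2.3) gives

$$\sum_j\|d^j\|^2\le2\kappa\|d^0\|\operatorname{diam}X.\tag{2.9}$$

We prove both parts by contradiction, using a sequence of counterexamples with tolerances $\varepsilon_\nu\to0$. The admissible matrices form a compact set, and a $(B',\varepsilon)$-chain is a $(B,\varepsilon+\|B-B'\|)$-chain that keeps its targets. After passing to a subsequence, we may therefore assume that all the counterexamples have the same $B$.

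For a Lipschitz curve $y$, times $s<t$, and a point $w$, put

$$I_y(s,t;w)=\int_s^t\langle By'(\tau),\,w-y(\tau)\rangle\,d\tau.$$

We use two facts about this integral.

**(F1)** A sequence of 1-Lipschitz curves $y_\nu$ on a fixed compact interval, all starting at $0$, has a subsequence converging uniformly to a 1-Lipschitz curve $y$. Along it $y_\nu'\to y'$ weakly in $L^2$. Hence $I_{y_\nu}(s,t;w_\nu)\to I_y(s,t;w)$ whenever $w_\nu\to w$.

**(F2)** If $I_y(s,t;y(s))\ge0$ for all $s<t$, then $y$ is constant. Indeed, at a Lebesgue point $s$ of $y'$,

$$I_y(s,t;y(s))=-\tfrac12(t-s)^2\langle By'(s),y'(s)\rangle+o((t-s)^2),$$

so $y'=0$ almost everywhere.

*Proof of (i).* For a subspace $U$, let $\ell_U(X)=\sum_k\operatorname{dist}(d^k,U)$. Call $U$ *bad* if there are $(B,\varepsilon_\nu)$-chains $X_\nu$ with

$$\varepsilon_\nu\to0,\qquad\frac{\ell(X_\nu)}{\operatorname{diam}X_\nu}\to\infty,\qquad q_\nu:=\frac{\ell_U(X_\nu)}{\ell(X_\nu)}\to0.$$

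If (i) fails for every choice of constants, then $\mathbf R^n$ is bad. We will show that every bad subspace $U$ has a bad proper subspace, which is impossible. We mostly suppress $\nu$, and we write $[\alpha,\beta]$ for the chain $(x^\alpha,\dots,x^\beta)$.

*Step 1: a long chain close to a translate of $U$.* Choose $M=M_\nu\to\infty$ so slowly that $Mq\to0$ and $M\operatorname{diam}X\le\ell(X)/2$. We may assume $M\ge4$.

Starting with $\beta=p$, find the largest $\alpha<\beta$ for which $\ell[\alpha,\beta]\ge M\operatorname{diam}[\alpha,\beta]$. Cut off the piece $[\alpha,\beta]$, replace $\beta$ by $\alpha$, and repeat until there is no such index. What remains has length at most $M\operatorname{diam}X$, so the pieces have total length at least $\ell(X)/2$. One of them, $Z$, therefore satisfies $\ell_U(Z)\le2q\,\ell(Z)$.

Rescale $Z$ to diameter one and renumber it as $[0,p]$. Its steps have length at most one, and by construction $\ell[j,p]\le M\operatorname{diam}[j,p]$ for $1\le j\le p$. It follows that

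$$M\le\ell(Z)\le M+1,\qquad\ell_U(Z)\le2q(M+1)\to0.\tag{2.10}$$

Let $\gamma$ be the largest index with $\ell[0,\gamma]\le M/2$. Then $\gamma\ge1$ and $\ell[\gamma,p]\ge M/2$, so

$$\ell[0,\gamma]>M/2-1,\qquad\operatorname{diam}[\gamma,p]\ge\tfrac12.\tag{2.11}$$

Since $Z$ has diameter one, (2.3) also gives

$$\langle Bd^k,x^l-x^k\rangle\ge-\varepsilon\|d^k\|,\qquad k<l.\tag{2.12}$$

*Step 2: a segment whose points are all nearly revisited.* By (2.11), $[0,\gamma]$ contains more than $M/4-1$ consecutive segments, each with length in $[1,2)$.

Given $\eta>0$, partition the closed unit ball about $x^0$ into $K(\eta)$ cells of diameter at most $\eta$, where $K(\eta)$ depends only on $n$ and $\eta$. Mark an index $k$ if it is the last visit of $Z$ to some cell, or if $\|d^k\|>\eta$. By (2.9), at most $K(\eta)+2\kappa/\eta^2$ indices are marked.

Let $\eta=\eta_\nu\to0$ so slowly that this number is eventually less than $M/4-1$. Then one of the segments, $Y=[\alpha,\beta]$, has no marked index $k$ with $\alpha\le k<\beta$. Its steps have length at most $\eta$. Moreover, for $\alpha\le j\le\beta$, the last visit to the cell of $x^j$ occurs at some $l\ge\beta$. Applying (2.12) with this $l$ gives

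$$\langle Bd^k,x^j-x^k\rangle\ge-(\varepsilon+\kappa\eta)\|d^k\|,\qquad\alpha\le k<\beta,\quad\alpha\le j\le\beta.\tag{2.13}$$

The gain over (2.12) is that $j$ may precede $k$.

*Step 3: the segment shrinks to a point.* Let $y_\nu$ be the polygon through the points of $Y$, translated to start at $0$, parametrized by arc length, and continued as a constant up to time $2$. By (2.13), for all $s$ and almost all $\tau$,

$$\langle By_\nu'(\tau),y_\nu(s)-y_\nu(\tau)\rangle\ge-(\varepsilon+3\kappa\eta).$$

By (F1) and (F2), a subsequence converges uniformly to a constant curve. Along it,

$$\operatorname{diam}Y\to0,\qquad1\le\ell(Y)<2.\tag{2.14}$$

*Step 4: the segment loses a direction.* By (2.11), there is an $l\ge\gamma\ge\beta$ such that $u_\nu=x^l-x^\alpha$ has norm in $[\frac14,1]$. By (2.10), $\operatorname{dist}(u_\nu,U)\le\ell_U(Z)\to0$. Along a further subsequence, $u_\nu\to u\in U$ with $u\ne0$.

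Put $\theta=\varepsilon+\kappa(\operatorname{diam}Y+\|u-u_\nu\|)$, which tends to zero. By (2.12), $\langle Bd^k,u\rangle\ge-\theta\|d^k\|$ for $\alpha\le k<\beta$. Consequently,

$$\sum_{k=\alpha}^{\beta-1}|\langle Bd^k,u\rangle|\le\langle B(x^\beta-x^\alpha),u\rangle+2\theta\,\ell(Y)\to0.\tag{2.15}$$

Let $U'=\{v\in U:\langle Bv,u\rangle=0\}$. This is a proper subspace of $U$, because $\langle Bu,u\rangle>0$. The seminorm $\operatorname{dist}(v,U)+|\langle Bv,u\rangle|$ vanishes exactly on $U'$, so a fixed multiple of it bounds $\operatorname{dist}(v,U')$. Hence (2.10) and (2.15) give $\ell_{U'}(Y)\to0$. With (2.14), this shows that $U'$ is bad and proves (i).

*Proof of (ii).* If (ii) fails, there are $(B,\varepsilon_\nu)$-chains with $\varepsilon_\nu\to0$, $x^0=0$, length one, and targets $z_\nu\to0$. By (2.4), $\|d^0\|\le2\kappa\|z_\nu\|\to0$. By (2.9), the largest step length $\eta_\nu$ also tends to zero. By (i), the diameters stay away from zero.

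Let $y_\nu$ be the corresponding polygons, parametrized by arc length on $[0,1]$. For large $\nu$ and almost all $\tau$, (2.3) and (2.4) give

$$\langle By_\nu'(\tau),w-y_\nu(\tau)\rangle\ge-(2\varepsilon_\nu+\kappa\eta_\nu)$$

for $w=z_\nu$ and for $w=y_\nu(a)$ with $a\ge\tau$. By (F1), we obtain a nonconstant curve $y$ with $y(0)=0$ and

$$I_y(s,t;0)\ge0,\qquad I_y(s,t;y(a))\ge0\qquad(s<t\le a).\tag{2.16}$$

These are line integrals, so we may reparametrize $y$ by arc length on an interval $[0,L]$ with $L>0$.

We first show that $y$ leaves the origin at a linear rate. Let $V$ be the span of the curve, and choose a basis $y(a_1),\dots,y(a_J)$ of $V$. Each $a_j$ is positive. Since $\langle Bv,v\rangle>0$ for $v\neq0$, there is a $c>0$ with

$$\sum_j|\langle Bv,y(a_j)\rangle|\ge c\|v\|,\qquad v\in V.$$

For almost all $t<\min_ja_j$, differentiating (2.16) gives

$$\langle By'(t),y(a_j)\rangle\ge\langle By'(t),y(t)\rangle\ge-\kappa t.$$

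Put $u=\sum_jy(a_j)$. Since $y'(t)$ is a unit vector in $V$, we get $\langle By'(t),u\rangle\ge c-2J\kappa t$. Integration shows that, for some $c'>0$,

$$\|y(t)\|\ge c't\quad\text{for all small }t.\tag{2.17}$$

Now magnify the curve by setting $y_\lambda(t)=y(\lambda t)/\lambda$ for $0\le t\le1$. By (F1), $y_\lambda\to\hat y$ along some sequence $\lambda\to0$. By (2.17), $\hat y$ is not constant.

Fix $a\in(0,L]$ and $\xi\ge0$. For small $\lambda$ we have $\lambda\le a$, and $\lambda\xi y(a)$ is a convex combination of $0$ and $y(a)$. Since $I_y$ is affine in its last argument, (2.16) gives

$$I_{y_\lambda}(s,t;\xi y(a))=\lambda^{-2}I_y(\lambda s,\lambda t;\lambda\xi y(a))\ge0.$$

Therefore $I_{\hat y}(s,t;w)\ge0$ for every $w$ in the closure $\Gamma$ of $\{\xi y(a):\xi\ge0,\ 0<a\le L\}$. Every $y_\lambda(s)$ lies in $\Gamma$, and hence so does $\hat y(s)$. By (F2), $\hat y$ is constant, a contradiction. ∎

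Convergence in Theorem 2.1 was deduced from (2.5) and (2.6) alone, without further use of the block structure. The same proof thus gives the next statement. Luo and Tseng (1991) proved convergence of this iteration when $h$ is the indicator function of a box.

**Corollary 2.3.** *Let $f$ be a convex quadratic on $\mathbf R^n$ with Hessian $G$, let $h$ be closed, proper, and convex, and let $N+N^T-G$ be positive definite. If $f+h$ has a minimizer, then every sequence satisfying (2.5) has finite length and converges to a minimizer.*

## 3. The Nonlinear Substitution Approach

We now let $f$ be nonquadratic and keep $\varphi=f+\sum_ih_i$. Write $\nabla_if$ and $\nabla_{ij}^2f$ for the blocks of the gradient and Hessian. Given matrix functions $H_i$, consider the following iteration.

> FOR $k=0,1,2,\dots$ DO
>
> &emsp;FOR $i=1,\dots,g$ DO
>
> &emsp;&emsp;With $x=x^{k+(i-1)/g}$, solve for $d_i^k$: $\ \min_s\ \langle\nabla_if(x),s\rangle+\frac12\langle H_i(x)s,s\rangle+h_i(x_i+s)$;
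>
> &emsp;&emsp;Obtain $x^{k+i/g}$ by adding $d_i^k$ to group $i$ of $x$.

We make these assumptions at a point $x^*$:

A.1. $f$ is convex and twice continuously differentiable in an open ball $\Omega$ about $x^*$;

A.2. each $h_i$ is closed, proper, and convex, $\varphi(x^*)$ is finite, and $x^*$ minimizes $\varphi$ over $\Omega$;

A.3. each $H_i$ is symmetric and positive definite on $\Omega$ and continuous at $x^*$;

A.4. each $2H_i(x^*)-\nabla_{ii}^2f(x^*)$ is positive definite.

The full Hessian may be singular, and $x^*$ need not be an isolated minimizer.

**Theorem 3.1:** *Under A.1–A.4, there are $\rho_0>0$ and $C$ such that, whenever $\|x^0-x^*\|\le\rho_0$, the iterates are defined, converge to a minimizer of $\varphi$ over $\Omega$, and satisfy*

$$\sum_k\|x^{k+1}-x^k\|\le C\|x^0-x^*\|.$$

**Proof:** Let $s$ be the correction to group $i$ at a point $x\in\Omega$, and put $e=x_i+s-x_i^*$. We have $-\nabla_if(x)-H_i(x)s\in\partial h_i(x_i+s)$ and $-\nabla_if(x^*)\in\partial h_i(x_i^*)$. Monotonicity of $\partial h_i$ gives

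$$\langle H_i(x)e,e\rangle\le\langle H_i(x)(x_i-x_i^*)+\nabla_if(x^*)-\nabla_if(x),\ e\rangle.$$

Thus $\|e\|=O(\|x-x^*\|)$. For $x^k$ near $x^*$, the whole sweep is therefore defined and stays within $O(\|x^k-x^*\|)$ of $x^*$.

Let $G=\nabla^2f(x^*)$. Let $N$ be block lower triangular, with diagonal blocks $H_i(x^*)$ and blocks $G_{ij}$ below the diagonal. By A.4, there is a $\sigma>0$ with $\langle(N-\frac12G)v,v\rangle\ge2\sigma\|v\|^2$. Since $G$ is positive semidefinite, $B=N/\sigma$ is admissible for $\kappa=\|B\|$. Take $\varepsilon_0$ and $C_0$ from Lemma 2.2.

Expressing $\nabla_if(x^{k+(i-1)/g})-\nabla_if(x^k)$ through an averaged Hessian, and using Taylor's theorem, we can write

$$-\nabla f(x^k)-N_kd^k\in\partial h(x^{k+1}),\qquad f(x^{k+1})=f(x^k)+\langle\nabla f(x^k),d^k\rangle+\tfrac12\langle G_kd^k,d^k\rangle,$$

where $N_k\to N$ and $G_k\to G$ as $x^k\to x^*$. Choose $\rho>0$, smaller than the radius of $\Omega$, so that $\|x^k-x^*\|\le\rho$ keeps the sweep in $\Omega$ and implies

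$$\|N_k-N\|\le\sigma\varepsilon_0,\qquad\langle(N_k-\tfrac12G_k)v,v\rangle\ge\sigma\|v\|^2.$$

For such $x^k$, the derivation of (2.7) gives

$$\varphi(x^{k+1})-\varphi(z)+\sigma\|d^k\|^2\le\langle N_kd^k,z-x^k\rangle,\qquad z\in\Omega.\tag{3.1}$$

Set $\rho_0=\rho/(1+C_0)$, and suppose that $x^0,\dots,x^{p-1}$ lie within $\rho$ of $x^*$. As in Section 2, (3.1) shows that $(x^0,\dots,x^p)$ is a $(B,\varepsilon_0)$-chain with target $x^*$. Its length is at most $C_0\|x^0-x^*\|$, so $\|x^p-x^*\|\le\rho$. By induction, the length bound holds for every $p$, and the iterates converge to a point of $\Omega$. Finally, (3.1) with $z=x^*$ and lower semicontinuity show that the limit is a minimizer. ∎

The nonlinear substitution method of Dennis and Steihaug, with exact derivatives, is the case $f=\frac12\|F\|^2$, $h=0$, and $H_i=J_i^TJ_i/\omega_i$, where $J_i$ is the $i$th group of columns of $F'$. For twice continuously differentiable $F$, A.3 and A.4 hold near a zero of $F$ if each $J_i$ has full rank there and $0<\omega_i<2$. The convexity in A.1 remains a real restriction for that method. For globally convex $f$, the theorem has the following consequence.

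**Corollary 3.2.** *Let $f$ be convex and twice continuously differentiable on $\mathbf R^n$, and let each $h_i$ be closed, proper, and convex. Consider either*

*(i) the cyclic proximal gradient method $H_i=I/t_i$, where $\nabla_{ii}^2f\preceq L_iI$ everywhere and $0<t_i<2/L_i$; or*

*(ii) cyclic exact minimization of $\varphi$ over the groups, where $\nabla_{ii}^2f\succeq\mu I$ everywhere for some $\mu>0$.*

*If $\{x^k\}$ has a cluster point, then it has finite length and converges to a minimizer. In particular, this holds for every $x^0$ if the solution set is nonempty and bounded.*

**Proof:** In case (ii), let $H_i(x)$ be the average of $\nabla_{ii}^2f$ along the exact correction $s$ from $x$. Then $s$ satisfies the optimality condition of the subproblem above, so both methods have the form under study.

After the first sweep, each correction $s$ lowers $\varphi$ by at least $(1/t_i-L_i/2)\|s\|^2$ in case (i), and by at least $\frac\mu2\|s\|^2$ in case (ii). If $x^*$ is a cluster point, the values are bounded below by $\varphi(x^*)$, so $d^k\to0$. Since $\partial h_i$ has a closed graph, the optimality conditions give $-\nabla f(x^*)\in\partial h(x^*)$. Thus $x^*$ is a minimizer.

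In case (i), A.3 and A.4 are immediate. In case (ii), let $x'$ be $x$ with group $i$ replaced by $x_i^*$. Strong convexity in that group and monotonicity of $\partial h_i$ give

$$\mu\|x_i+s-x_i^*\|\le\|\nabla_if(x')-\nabla_if(x^*)\|.$$

Hence $s\to0$ and $H_i(x)\to\nabla_{ii}^2f(x^*)=H_i(x^*)$ as $x\to x^*$, which verifies A.3 and A.4. Now apply Theorem 3.1 from an iterate within $\rho_0$ of $x^*$.

The last assertion holds because a closed convex function with a nonempty bounded set of minimizers has bounded level sets. ∎

The example of Bolte and Pauwels (2022) shows that the curvature assumption in (ii) cannot simply be omitted.

## 4. Examples

In this section, we apply Theorem 2.1 to a classical projection method and then examine its scope.

### 4.1. Dykstra's Algorithm

Let $K_1,\dots,K_g\subset\mathbf R^m$ be closed convex sets with a common point, and let $y^*$ be the projection of $b$ onto their intersection. Take $A_i=I$, so that the groups overlap completely. Let $\omega_i=1$, let $x^0=0$, and let $h_i$ be the support function of $K_i$. With $y=b-\sum_jx_j$, the correction of group $i$ is

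$$y^+=P_{K_i}(y+x_i),\qquad x_i^+=y+x_i-y^+.$$

This is Dykstra's algorithm, in the dual form given by Han (1988) and Gaffke and Mathar (1989). Boyle and Dykstra (1986) proved that $y\to y^*$.

Theorem 2.1 determines the behavior of the auxiliary vectors $x_i$. By the optimality conditions, the solutions of (2.1) are exactly the decompositions

$$b-y^*=z_1+\dots+z_g,\qquad z_i\text{ in the normal cone of }K_i\text{ at }y^*.$$

If there is such a decomposition, then all $g$ auxiliary sequences converge. The path of $y$ then has length at most $C(m,g)(\sum_i\|z_i\|^2)^{1/2}$, whatever the shapes of the sets. If there is none, then $\|x^k\|\to\infty$.

### 4.2. A Problem Without a Kurdyka–Łojasiewicz Inequality

Bolte, Daniilidis, Ley, and Mazet (2010) construct a twice continuously differentiable convex function $\psi$ on $\mathbf R^2$ that attains its minimum and fails the Kurdyka–Łojasiewicz inequality. Consider

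$$\varphi(x_1,x_2,x_3)=\tfrac12\|x_1+x_2+x_3\|^2+\psi(x_1).$$

At a point $(u,-u,0)$, the value is $\psi(u)$ and the gradient is $(\nabla\psi(u),0,0)$. The inequality therefore fails for $\varphi$ as well, and the solution set is unbounded. Theorem 2.1 still gives convergence and finite length from every starting point.

### 4.3. Dependence on the Number of Variables

The constant in (2.2) must grow with $n$, even for $h=0$ and two structurally orthogonal groups. We separate time scales, as Gupta, Balakrishnan, and Ramdas (2021) do for gradient descent.

Let $A$ be block diagonal with $q$ blocks of order two. Let block $j$ have unit columns with inner product $c_j$, where $c_j^2=2^{-1/2^j}$. Put the first column of each block in group 1 and the second in group 2. Take $b=0$, $\omega_1=\omega_2=1$, $x_1^0=0$, and $x_2^0=(1,\dots,1)$.

The only solution is zero, so $\delta=\sqrt q$. Component $j$ of $x_2^k$ equals $2^{-k/2^j}$, and it falls from $\frac12$ to $\frac14$ as $k$ runs from $2^j$ to $2^{j+1}$. These ranges share no sweep, so the total length is at least $q/4$. Since $n=2q$, the constant must satisfy $C\ge\sqrt{n/32}$. We do not know its true order of growth.
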